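# Online Personalized Mean Estimation without Similarity Classes: Every Agent Matches the Bayes Oracle at Constant Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

In online personalized mean estimation, each of $N$ agents receives one sample per time slot and tries to learn its own mean faster with the help of the others. Known scalable algorithms assume that the agents form classes with exactly equal means. We remove this assumption. For Gaussian data with arbitrary means, we give decentralized algorithms with constant per-agent memory, computation and communication. After a warm-up, which is polylogarithmic on expanders, *every* agent at *every* time is essentially as accurate as under a Bayes oracle that knows the list of all the means. It loses a factor arbitrarily close to one, in time and in error, plus a constant times the error of pooling the samples of its indistinguishable peers. The bound contains no logarithmic factor and no gap between means. A lower bound, valid around every configuration of means, shows that even centralized algorithms must pay both terms. The guarantee on the average error extends, with the same leading constant, to scalar distributions with bounded fourth moment.

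## 1 Introduction

A device that holds little data can learn faster by borrowing from other devices, provided their distributions resemble its own. Personalized federated learning often formalizes resemblance through clusters (Ghosh et al. 2020) or through distances between clients that are known in advance (Even, Massoulié, and Scaman 2022). In a real population the distances are unknown, and there may be no clusters.

Online mean estimation isolates this difficulty. Asadi et al. (2022) introduced the problem and proposed ColME, in which every agent tests all the others and averages with those that pass. Galante, Neglia, and Leonardi (2025) made the approach scalable by running the tests along the edges of a sparse graph. Their speedups are measured in numbers of peers with exactly the same mean, and they leave open the case in which all the means may differ. This paper settles that case.

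Without classes, one must first decide what to aim for. We use two benchmarks. The first is the error $R_a^*(t)$ of agent $a$ under the *Bayes oracle*, which knows all $N$ means but not which one belongs to $a$. The second is the error of *pooling* the samples of the $N_a(t)$ agents whose means lie within one standard error $\sigma/\sqrt t$ of the mean of $a$. Our main result is that, for any $\eta>0$, the mean squared error of every agent can be kept below

$$
(1+\eta)\,R_a^*(t')+C\,\frac{\sigma^2}{t\,N_a(t)},\qquad \frac{t}{1+\eta}\le t'\le t .
$$

The constant $C$ depends only on $\eta$ and the dimension. Up to the slack $\eta$ and the constant $C$, neither term can be improved.

The estimator is a kernel average, and it involves no test. We show how to compute it with $O(1)$ words per agent, either by consensus or by message passing. A fixed random 3-regular graph suffices. When classes do exist, every agent obtains a speedup proportional to the size of its whole class, however rare that class is.

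## 2 Related Work

The closest work is that of Galante, Neglia, and Leonardi (2025), which we review in the next section. Stanković (2026a,b) simplifies their consensus step and adds tests based on higher moments, still within the class model. Asadi et al. (2022) also treat clusters of similar means, with the cluster mean as the target.

In batch multi-task learning, the clustered results of Duan and Wang (2023) require separated centers. Blanchard, Fermanian, and Marienwald (2024) bound the risk of each task without assuming clusters; see also Fermanian, Le Bars, and Bellet (2026). They approach the best convex combination given a set of neighboring tasks, in the limit of large effective dimension.

The Bayes oracle comes from compound decision theory (Robbins 1951). Brown and Greenshtein (2009) match it asymptotically when its total risk exceeds a power of $N$, and Jiang and Zhang (2009) when it exceeds a power of $\log N$. Both restrict the spread of the means. Saha and Guntuboyina (2020) approximate it at rate $k\,\mathrm{polylog}(N)/N$ when there are $k$ distinct means, and Chen and Wu (2026) sharpen the conversion from density estimation to regret. These results are centralized and control the error *averaged* over agents. We know of no earlier bound that compares each agent with the Bayes oracle uniformly over the means, even in the centralized one-shot problem.

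Our estimator combines two known ideas. Regressing held-out samples on a summary of the remaining ones goes back to Johns (1957) and was developed by Ignatiadis et al. (2023). Brown and Greenshtein (2009) observed that a Gaussian kernel estimates, without bias, the mixture density at a slightly larger noise level. What is new is the per-agent analysis, its extension to heavy tails, and the constant-cost computation.

## 3 Model and Background

Table 1 collects the main notation.

| Symbol | Description |
|---|---|
| $\mathcal A$, $N$ | Set of agents and its size |
| $\mu_a$, $\Delta_{a,b}$ | Mean of agent $a$; distance between $\mu_a$ and $\mu_b$ |
| $R_a(t)$, $R_a^*(t)$ | Error of agent $a$ under the algorithm and under the oracle |
| $S_a(t)$ | Error of a draw from the oracle's posterior |
| $N_a(t)$, $P_a(t)$ | Number of indistinguishable peers; pooling error |
| $M(t)$ | Number of cubes of diameter $\sigma/\sqrt t$ that contain a mean |
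| $\eta$, $q$, $t_0$ | Slack in $(0,1]$; $q=1+\eta$; warm-up time |

*Table 1: Notation summary.*

In slot $t$, each of $N\ge2$ agents draws an independent sample $x_a^t\in\mathbb R^d$ from a distribution $D_a$ with mean $\mu_a$. The *profile* $\mu=(\mu_a)_{a\in\mathcal A}$ is fixed and unknown. Agent $a$ reports an estimate $\hat\mu_a^t$, whose error is $R_a(t)=\mathbb E\|\hat\mu_a^t-\mu_a\|^2$. A bar denotes an average over agents, as in $\bar R(t)$. We consider two data models.

- **Gaussian:** $D_a=\mathcal N(\mu_a,\sigma^2I_d)$.
- **Bounded fourth moment (BFMD):** $d=1$, and each $D_a$ has variance at most $\sigma^2$ and fourth central moment at most $\kappa\sigma^4$. The distributions are otherwise unknown and may all differ.

The agents know $N$, $\sigma$ and $\kappa$, and communicate over a fixed graph $\mathcal G$ of maximum degree $r$. An algorithm has *constant cost* if each agent stores $O(1)$ words and, per slot and per neighbor, sends $O(1)$ words and performs $O(1)$ elementary operations. A word is a real number or $O(\log N)$ bits. Constants, written $C$ or $c$, depend only on $\eta$, $d$ and $\kappa$ unless stated otherwise.

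**1) The Bayes oracle.** For $u>0$, let $p_b^u(y)\propto\exp(-u\|y-\mu_b\|^2/2\sigma^2)$ be a probability vector over $b\in\mathcal A$, and let $g_u(y)=\sum_bp_b^u(y)\mu_b$. For $Y\sim\mathcal N(\mu_a,\sigma^2I_d/u)$, define

$$
R_a^*(u)=\mathbb E\|g_u(Y)-\mu_a\|^2,\qquad S_a(u)=\mathbb E\sum_bp_b^u(Y)\,\Delta_{a,b}^2 .
$$

The rule $g_u$ is the posterior mean for a uniformly chosen agent with $u$ Gaussian samples. It therefore minimizes the average error among all rules, and $\bar R^*(u)$ is nonincreasing. Jensen's inequality gives $R_a^*\le S_a$. A posterior draw is a conditionally independent copy of the true mean, so $\bar S=2\bar R^*$.

**2) The pooling error.** Let

$$
N_a(t)=\big|\{b:\Delta_{a,b}\le\sigma/\sqrt t\}\big|,\qquad P_a(t)=\frac{\sigma^2}{t\,N_a(t)} .
$$

Tile $\mathbb R^d$ by cubes of diameter $\sigma/\sqrt t$, and let $M(t)$ count the cubes that contain a mean. Each such cube contributes at most one to $\sum_a1/N_a(t)$, so

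$$
\bar P(t)\le\frac{\sigma^2M(t)}{Nt}. \tag{1}
$$

**Limitations of pruning.** Let $\mathcal C_a$ be the set of agents with mean exactly $\mu_a$. The algorithms C-ColME and B-ColME of Galante, Neglia, and Leonardi delete an edge when the confidence intervals of its endpoints separate. Their guaranteed speedup is at most the size of $\mathcal{CC}_a$, the component of $a$ in the subgraph induced by $\mathcal C_a$. If all means differ, this size is one. Even with exact classes, a class holding a fraction below $1/(r-1)$ of the agents splits into small components on a random $r$-regular graph (see their Appendix G).

## 4 Kernel Algorithms over a Graph $\mathcal G$

Both of our algorithms work in overlapping epochs, with checkpoints $t_j=\lceil q^j\rceil$. They differ only in how they perform step 3 below.

> **Algorithm 1: epoch $j$ at agent $a$**, with $n=t_j$ and $s=\sigma/\sqrt n$.
>
> 1. At slot $t_j$, set the *key* $U_a$ to the average of the first $n$ samples.
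> 2. At slot $t_{j+1}$, set the *value* $V_a$ to the average of the samples received after $t_j$.
> 3. By slot $t_{j+2}$, compute with the other agents an approximation of $\tilde\mu_a$ in (2).
> 4. Report the result for $t_{j+2}\le t<t_{j+3}$.

The target of step 3 is

$$
\tilde\mu_a=\frac{5V_a+\sum_{b\ne a}k_{a,b}V_b}{5+\sum_{b\ne a}k_{a,b}},\qquad k_{a,b}=\exp\Big(-\frac{\|U_a-U_b\|^2}{2\eta s^2}\Big). \tag{2}
$$

Epochs with $n<t_0/8$ are skipped, and an agent reports its local average until the first result is ready. The epoch in use at time $t\ge t_0$ satisfies $t/q^3\le n\le t$. We take $t_0\ge32/\eta$, so that steps 2 and 3 each have at least $\eta n/2$ slots.

The consensus version, CK-ColME, handles scalar means in a known interval $[-B,B]$, where $B\ge\sigma$. The message-passing version, MK-ColME, handles all profiles in $\mathbb R^d$. Their warm-up times are given in Propositions 4 and 5.

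**Theorem 1.** [Proof in Appendix A] *In the Gaussian model, under either algorithm, every agent $a$ satisfies, for every $t\ge t_0$,*

$$
R_a(t)\le q^{1+d/2}\,R_a^*(t')+C\,P_a(t),
$$

*where $t'\in[t/q^4,t]$ depends only on $t$ and $\eta$. Consequently,*

$$
\bar R(t)\le q^{1+d/2}\,\bar R^*(t/q^4)+C\,\frac{\sigma^2M(t)}{Nt}. \tag{3}
$$

The form in the introduction follows by decreasing $\eta$. If the means take $k$ distinct values, then $M(t)\le k$. The last term of (3) is then of the order of the error with known classes, however close the classes are.

Three features of (2) drive the proof. Each distant agent receives a tiny weight, so even a huge distant crowd adds little variance. The expected kernel has heavier tails than the key, which removes the usual logarithms. Finally, the self-weight 5 offsets the fluctuations of the denominator, which preserves the leading constant even for an agent with no peers.

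The same argument applies to the classical normal means problem.

**Corollary 2.** [Proof in Appendix A] *From one observation $X_a\sim\mathcal N(\mu_a,\sigma^2I_d)$ per agent, one can compute estimates such that, for every profile and every $a$,*

$$
\mathbb E\|\hat\mu_a-\mu_a\|^2\le q^{1+d/2}R_a^*(q^{-2})+C\sigma^2/N_a(1).
$$

Some slack is necessary here. With $q=1$, the corollary would give empirical Bayes regret $O(1/N)$ for priors on a bounded interval. Polyanskiy and Wu (2021) show that this regret is at least of order $(\log N/\log\log N)^2/N$.

For non-Gaussian data, each agent clips the samples that enter its key and adds noise to bring the key to a common variance. The values are not clipped.

**Theorem 3.** [Proof in Appendix C] *Under BFMD, CK-ColME with these keys satisfies, for every agent $a$ and every $t\ge t_0$,*

$$
R_a(t)\le q^{3/2}\Big(R_a^*(t')+\frac{\eta}{10}S_a(t')\Big)+C\,P_a(t),
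$$

*where $t'\in[t/q^5,t]$ depends only on $t$ and $\eta$. Consequently,*

$$
\bar R(t)\le q^2\bar R^*(t/q^5)+C\,\frac{\sigma^2M(t)}{Nt}.
$$

The benchmarks in Theorem 3 are still the Gaussian ones. Heavy tails and unequal variances therefore cost nothing in the leading term of the average error.

### 4.1 Consensus-based Algorithm: CK-ColME

Write $z_b=U_b/(s\sqrt\eta)$. A Fourier expansion of the kernel, a deterministic analogue of the features of Rahimi and Recht (2007), separates the two agents:

$$
\sum_bk_{a,b}\,(1,V_b)\approx\sum_\omega c_\omega e^{i\omega\cdot z_a}\sum_be^{-i\omega\cdot z_b}\,(1,V_b). \tag{4}
$$

The inner sum is the same for all agents, so ordinary consensus computes it (Xiao and Boyd 2004). The agents process one frequency at a time and keep only two accumulators. In dimension one, the number of frequencies grows roughly like $\sqrt n$, while an epoch lasts order $n$ slots.

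**Proposition 4.** [Proof in Appendix B] *Let $W$ be a symmetric stochastic matrix supported on the edges of $\mathcal G$ and the diagonal, with second largest eigenvalue modulus at most $1-\gamma$ for a known $\gamma>0$. Take*

$$
t_0=C\Big(\frac{B}{\sigma\gamma}\Big)^2\ln^4\frac{NB}{\sigma\gamma}.
$$

*Then CK-ColME has constant cost, completes step 3 on time, and adds at most $Cs/\sqrt N$ to the root mean squared error of (2).*

This version works on any connected graph and needs no identifiers or routing.

### 4.2 Message-passing Algorithm: MK-ColME

In higher dimension, or without a bound on the means, (4) has too many frequencies. MK-ColME groups nearby keys into blocks and applies (4) within each block. All block sums are computed simultaneously by sorting.

**Proposition 5.** [Proof in Appendix B] *Let $\mathcal G$ have bounded degree and edge expansion bounded away from zero. Take $t_0=C\ln^{d+3}N$, with $C$ also depending on these two bounds. Then MK-ColME has constant cost, completes step 3 on time, and adds at most $Cs/\sqrt N$ to the root mean squared error of (2). Each agent stores a routing table of $O(\log N)$ bits, computed once from $\mathcal G$ alone.*

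For every fixed $r\ge3$, a random $r$-regular graph satisfies the hypothesis with high probability (Bollobás 1988).

### 4.3 Optimality

No lower bound can hold at a single profile, because an algorithm could simply output that profile. We therefore fix $\mu$ and $t$ and consider two random perturbations of $\mu$.

- **Resampling.** Each agent draws its mean independently and uniformly from the list $(\mu_b)_{b\in\mathcal A}$.
- **Shifting.** The $n_Q$ means in each cube $Q$ counted by $M(t)$ move together by $\pm\eta\sigma/\sqrt{tn_Q}$ along the first axis. The signs are independent and fair.

Let $\mathcal R$ be the larger of an algorithm's two expected average errors at time $t$.

**Theorem 6.** [Proof in Appendix D] *In the Gaussian model, fix any profile $\mu$ and any $t\ge t_0$. Every algorithm, even one that knows $\mu$ and sees all samples, has*

$$
\mathcal R\ge\max\Big\{\bar R^*(t),\ \frac{\eta^2}{7}\,\frac{\sigma^2M(t)}{Nt}\Big\}.
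$$

*Under shifting, each agent $a$ has expected error at least $\eta^2P_a(t)/7$. MK-ColME has*

$$
\mathcal R\le q^{3+d}\,\bar R^*(t/q^5)+C\,\frac{\sigma^2M(t)}{Nt}.
$$

Thus one constant-cost algorithm is optimal around every profile. It loses a factor close to one in time and in the oracle term, and a constant factor in the pooling term.

## 5 Comparison with Earlier Algorithms

To compare with earlier work, we specialize to classes. Let $\Delta_a$ be the distance from $\mu_a$ to the nearest different mean.

**Corollary 7.** [Proof in Appendix E] *In the setting of Theorem 1 or 3, $R_a(t)\le C\sigma^2/(t|\mathcal C_a|)$ for all $t\ge t_0+C\sigma^2\Delta_a^{-2}\ln N$. Moreover, $\mathbb P(\forall t\ge\tau_a:\|\hat\mu_a^t-\mu_a\|<\varepsilon)\ge1-\delta$ for*

$$
\tau_a=t_0+C\sigma^2\Big(\frac{\ln N}{\Delta_a^2}+\frac{1}{|\mathcal C_a|\,\delta\varepsilon^2}\Big).
$$

| Algorithm | Per-agent cost | $(\varepsilon,\delta)$-convergence time under BFMD |
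|---|---|---|
| ColME | $N$ | $\frac{N}{\delta\Delta_a^4}+\frac Nr+\frac1{\lvert\mathcal C_a\rvert\delta\varepsilon^4}$ |
| C-ColME | $r$ | $\frac{r\lvert\mathcal{CC}_a\rvert}{\delta\Delta_a^4}+\frac1{\lvert\mathcal{CC}_a\rvert\delta\varepsilon^4}$ |
| B-ColME, depth $h$ | $rh$ | $\frac{r\lvert\mathcal{CC}_a\rvert}{\delta\Delta_a^4}+h+\frac1{\lvert\mathcal{CC}_a^h\rvert\delta\varepsilon^4}$ |
| CK-ColME | $r$ | $t_0+\frac{\ln N}{\Delta_a^2}+\frac1{\lvert\mathcal C_a\rvert\delta\varepsilon^2}$ |

*Table 2: Orders of magnitude for $\sigma=1$. The first three rows are from Galante, Neglia, and Leonardi (2025) and omit logarithms. The set $\mathcal{CC}_a^h$ is the part of $\mathcal{CC}_a$ within $h$ hops of $a$.*

Under heavy tails, the earlier guarantees start after a time linear in the number of collaborators. On an expander, ours starts after a time polylogarithmic in $N$. The speedup also comes from the whole class, because agents relay information for everyone. For sub-Gaussian data, however, the bounds for ColME and B-ColME are logarithmic in $1/\delta$, which is better than Corollary 7.

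## 6 Conclusions

Scalable personalized mean estimation does not require similarity classes. A kernel average gives every agent the accuracy of the Bayes oracle, up to an unavoidable pooling error, and a sparse network can compute it at constant cost.

Several limitations remain. Our constant $C$ grows exponentially with $d$ and $1/\eta$, so the results concern low dimension, and we have not evaluated the algorithms numerically. Theorem 3 covers only scalar means in a known range. Obtaining polynomial dependence on $d$, and logarithmic dependence on $1/\delta$, are natural next steps.

## Appendix A - Proof of Theorem 1 and Corollary 2

Let $\phi_v$ be the density of $\mathcal N(0,vI_d)$, let $\phi=\phi_1$, and write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. We analyze (2) under a condition that also covers heavy tails.

**Definition.** Let $s>0$ and $0\le\theta\le1/2$. The keys and values are *$(s,\theta)$-regular* if:

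- all $2N$ of them are independent;
- each $\xi_b=(U_b-\mu_b)/s$ has a density $f_b$ with $|f_b-\phi|\le\theta\phi$;
- $\mathbb EV_b=\mu_b$ and $\mathbb E\|V_b-\mu_b\|^2\le Cs^2$.

We begin with a negative-moment bound in the style of Chao and Strawderman (1972).

**Lemma 8.** *Let $T>0$ be a sum of independent $[0,1]$-valued variables, and let $\Lambda=\mathbb ET$. Then $\mathbb E(p+T)^{-p}\le\Lambda^{-p}$ for every integer $p\ge0$.*

*Proof.* Write $T=\sum_bk_b$, and let $f\ge0$ be nonincreasing. We have $T\le1+T-k_b\le1+T$, and $T-k_b$ is independent of $k_b$. Hence

$$
\mathbb E[Tf(T)]\ge\sum_b\mathbb Ek_b\cdot\mathbb Ef(1+T-k_b)\ge\Lambda\,\mathbb Ef(1+T).
$$

Taking $f(x)=(p-1+x)^{-p}$ gives $\Lambda\,\mathbb E(p+T)^{-p}\le\mathbb E(p-1+T)^{-(p-1)}$. The claim follows by induction on $p$. ∎

**Lemma 9.** *Let the keys and values be $(s,\theta)$-regular. Put $u=\sigma^2/(qs^2)$ and $\nu=|\{b:\Delta_{a,b}\le s\}|$. Then*

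$$
\|\tilde\mu_a-\mu_a\|_{L^2}\le q^{d/4}\,\frac{\sqrt{1+\theta}}{1-\theta}\Big(\sqrt{R_a^*(u)}+\theta\sqrt{S_a(u)}\Big)+\frac{Cs}{\sqrt\nu}.
$$

*Proof.* Let $m_b=(\mu_b-\mu_a)/s$. Condition on $\xi_a=y$, and write $\mathbb E_y$ for the conditional expectation. For $b\ne a$, the weights $k_b=\exp(-\|m_b+\xi_b-y\|^2/2\eta)$ are independent and lie in $[0,1]$. Put

$$
Z=5+\sum_{b\ne a}k_b,\qquad\Lambda=1+\sum_{b\ne a}\mathbb E_yk_b .
$$

Lemma 8 with $T=Z-4$ and $p=4$, followed by Jensen's inequality, gives

$$
\mathbb E_yZ^{-p}\le\Lambda^{-p}\qquad(p=1,2,4). \tag{5}
$$

*Step 1: moments of the weights.* For standard Gaussian $\zeta$ and $h>0$,

$$
\mathbb Ee^{-\|v+\zeta\|^2/2h}=\Big(\frac h{1+h}\Big)^{d/2}e^{-\|v\|^2/2(1+h)}. \tag{6}
$$

For all $b$, including $b=a$, define $\lambda_b=(\eta/q)^{d/2}e^{-\|m_b-y\|^2/2q}\le1$. Equation (6) with $h=\eta$ gives $|\mathbb E_yk_b-\lambda_b|\le\theta\lambda_b$ for $b\ne a$. Since $\nu$ agents have $\|m_b\|\le1$,

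$$
\Lambda\ge(1-\theta)\sum_{b\in\mathcal A}\lambda_b\ge c\,\nu\,e^{-(1+\|y\|)^2/2q}. \tag{7}
$$

Because $q>1$, the function $(1+\|y\|)^2e^{(1+\|y\|)^2/2q}$ is integrable against $\phi$. Therefore

$$
\mathbb E\big[(1+\|\xi_a\|)^2/\Lambda\big]\le C/\nu. \tag{8}
$$

Equation (6) with $h=\eta/2$ gives

$$
\mathbb E_yk_b^2\le2e^{-\|m_b-y\|^2/(2+\eta)}\le C\lambda_be^{-c\|m_b-y\|^2},
$$

because $2+\eta<2q$. Also $\|m_b\|\le(1+\|y\|)(1+\|m_b-y\|)$. Summing over $b$ and using (7),

$$
\sum_{b\ne a}\|m_b\|^p\,\mathbb E_yk_b^2\le C(1+\|y\|)^p\Lambda\qquad(p=2,4). \tag{9}
$$

*Step 2: decomposition.* Let $w_a=5/Z$, and let $w_b=k_b/Z$ for $b\ne a$. Define

$$
A=\sum_{b\ne a}(\mathbb E_yk_b)\,m_b,\qquad F=\sum_{b\ne a}(k_b-\mathbb E_yk_b)\,m_b .
$$

Then

$$
\tilde\mu_a-\mu_a=\frac{sA}Z+\frac{sF}Z+\sum_bw_b(V_b-\mu_b). \tag{10}
$$

*Step 3: the oracle term.* The normalized numbers $\pi_b=\lambda_b/\sum_{b'}\lambda_{b'}$ are exactly the oracle's weights $p_b^u(\mu_a+sy)$. Put

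$$
G_1(y)=\Big\|\sum_b\pi_bm_b\Big\|,\qquad G_2(y)=\Big(\sum_b\pi_b\|m_b\|^2\Big)^{1/2}.
$$

By definition, $s^2\int G_1^2\phi_q=R_a^*(u)$ and $s^2\int G_2^2\phi_q=S_a(u)$. Given $y$, the vector $A$ is deterministic. Since $m_a=0$, inequalities (5) and (7) give

$$
\big(\mathbb E_y\|A/Z\|^2\big)^{1/2}\le\frac{\|A\|}\Lambda\le\frac{G_1(y)+\theta G_2(y)}{1-\theta}.
$$

The density of $\xi_a$ is at most $(1+\theta)q^{d/2}\phi_q$. By Minkowski's inequality, $\|sA/Z\|_{L^2}$ is at most the first term of the lemma.

*Step 4: fluctuation of the weights.* Independent centered vectors $X_b$ satisfy

$$
\mathbb E\Big\|\sum_bX_b\Big\|^4\le3\Big(\sum_b\mathbb E\|X_b\|^2\Big)^2+\sum_b\mathbb E\|X_b\|^4 .
$$

The second and fourth central moments of $k_b$ are both at most $\mathbb E_yk_b^2$. By (9) and $\Lambda\ge1$, it follows that $\mathbb E_y\|F\|^4\le C(1+\|y\|)^4\Lambda^2$. Cauchy–Schwarz and (5) give

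$$
\mathbb E_y\|F/Z\|^2\le C(1+\|y\|)^2/\Lambda .
$$

By (8), $\|sF/Z\|_{L^2}\le Cs/\sqrt\nu$.

*Step 5: noise of the values.* Given all keys, the last term of (10) has second moment at most $Cs^2\sum_bw_b^2\le5Cs^2/Z$. By (5) and (8), its $L^2$ norm is at most $Cs/\sqrt\nu$. Adding the three bounds proves the lemma. ∎

*Proof of Theorem 1.* Consider the epoch in use at time $t$. Its keys and values are $(s,0)$-regular, with $\sigma^2/t\le s^2\le q^3\sigma^2/t$. In particular $\nu\ge N_a(t)$. Lemma 9 and Proposition 4 or 5 give, with $t'=n/q$,

$$
\sqrt{R_a(t)}\le q^{d/4}\sqrt{R_a^*(t')}+C\sqrt{P_a(t)} .
$$

Square this using $(x+y)^2\le qx^2+(1+1/\eta)y^2$. To obtain (3), average over agents and use (1) and the monotonicity of $\bar R^*$. ∎

*Proof of Corollary 2.* We split each observation as in Leiner et al. (2021). For independent standard Gaussians $\zeta_a$, put $U_a=X_a+\sigma\sqrt\eta\,\zeta_a$ and $V_a=X_a-\sigma\zeta_a/\sqrt\eta$. These variables are jointly Gaussian and uncorrelated, hence $(\sigma\sqrt q,0)$-regular. Apply Lemma 9 and square as above. ∎

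## Appendix B - Proof of Propositions 4 and 5

We prove both propositions for any $(s,\theta)$-regular input with $\sigma^2/n\le s^2\le2\sigma^2/n$. Sums over $b$ include $k_{a,a}=1$, and each agent adds the remaining self-weight 4 locally. Real parts are taken at the end.

**Lemma 10.** *Let $0<\rho\le1/2$, $\ell=\sqrt{2\ln(1/\rho)}$ and $L\ge\ell$. There is an explicit sum $\hat k(x)=\sum_\omega c_\omega e^{i\omega\cdot x}$ of at most $C(L\ell)^d$ terms, with $c_\omega\ge0$ and $\sum_\omega c_\omega\le C$, such that $|\hat k(x)-e^{-\|x\|^2/2}|\le C\rho$ on $[-L,L]^d$.*

*Proof.* For $d=1$, Poisson summation gives

$$
\sum_{l\in\mathbb Z}e^{-(x+2Ll)^2/2}=\frac{\sqrt{2\pi}}{2L}\sum_{j\in\mathbb Z}e^{-\pi^2j^2/2L^2}e^{i\pi jx/L}.
$$

For $|x|\le L$, the terms with $l\ne0$ sum to at most $2\sum_{l\ge1}\rho^{(2l-1)^2}\le4\rho$. By comparison with an integral, the coefficients with $|j|>\lceil L\ell/\pi\rceil$ sum to at most $2\int_\ell^\infty\phi\le\rho$. Dropping them leaves a total error of at most $5\rho$. Evaluating at $x=0$ bounds the sum of the coefficients. For general $d$, multiply the one-dimensional sums. ∎

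*Proof of Proposition 4.* Take $\rho=s/(BN^2)$ and $L=\max\{\ell,4B/(s\sqrt\eta)\}$. For each frequency of Lemma 10, the agents apply $W$ for $\lceil\gamma^{-1}\ln(N/\rho)\rceil$ slots to the inputs $e^{-i\omega z_b}$ and $e^{-i\omega z_b}V_b$. Every agent then knows each average to within $\rho$ times the largest modulus of the corresponding inputs. Agent $a$ multiplies the two averages by $Nc_\omega e^{i\omega z_a}$ and adds them to its accumulators.

There are at most $CL\ell$ frequencies. The total duration is therefore at most

$$
C\,\frac{B\sqrt n}{\sigma\gamma}\,\ln^2\frac{NBn}\sigma ,
$$

which is at most $\eta n/2$ for $n\ge t_0/8$.

Let $\hat H$ and $\hat Z$ be the computed numerator and denominator of (2). The agent reports the projection of $\hat H/\max\{1,\hat Z\}$ onto $[-B,B]$. The projection can only reduce the error.

Let $Y=\max_b|V_b|$, so that $\mathbb EY^2\le CNB^2$. Suppose that all keys lie in $[-2B,2B]$. Then $\hat Z$ has error at most $CN\rho$, and $\hat H$ has error at most $CN\rho Y$. The exact denominator is at least one and $|\tilde\mu_a|\le Y$, so the ratio is within $CN\rho Y$ of $\tilde\mu_a$. This discrepancy has second moment at most $CN^3\rho^2B^2=Cs^2/N$.

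Some key leaves $[-2B,2B]$ with probability at most $4Ne^{-B^2/2s^2}$. Since $B^2/s^2\ge n/2\ge8\ln N$, this probability is at most $Cs^2/(B^2N)$. On that event the error is at most $2B$, which contributes at most $Cs^2/N$. ∎

*Proof of Proposition 5.* We first construct a *group sum*. In this operation, every agent holds a label and $O(1)$ numbers, and must learn the sums of these numbers over all agents with its label. We use three published facts.

1. The shuffle-exchange network on $2^j$ nodes has bounded degree. With $O(1)$ words per node, it sorts in $O(j^2)$ steps and computes segmented prefix sums in $O(j)$ steps (Leighton 1992, Chapter 3).
2. In a bounded-degree expander on $N$ vertices, the edges of any bounded-degree graph on the same vertices can be routed along paths of length $O(\log N)$, with $O(\log N)$ paths per edge (Leighton and Rao 1999).
3. Packets on simple paths of length at most $h$, with at most $h$ paths per edge, can be scheduled in $O(h)$ steps with queues of constant size (Leighton, Maggs, and Rao 1994).

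Each agent hosts at most two nodes of a shuffle-exchange network, and spare nodes hold dummy records. To compute a group sum, sort the records by label, run segmented prefix sums in both directions, and sort the records back by owner.

By facts 2 and 3, one step of this network takes $O(\log N)$ slots on $\mathcal G$, always with the same schedule. An agent holds $O(1)$ packets at a time, so its action in one slot is described by $O(1)$ bits. Its whole table therefore has $O(\log N)$ bits. A group sum thus takes $O(\log^3N)$ slots at constant cost.

Now take $\rho=N^{-4}$ and $L=2\ell$. Tile the space of the rescaled keys $z_b$ by cubes of side $\ell$. For each $e\in\{0,1,2\}^d$, merge the cubes into blocks of $3^d$, centered at the cubes whose index is congruent to $e$ modulo 3. For each $e$ and each frequency, run one group sum of $e^{-i\omega\cdot z_b}(1,V_b)$, with the blocks as labels. This takes $O(\log^{d+3}N)$ slots in total.

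Agent $a$ uses the unique $e$ for which its own cube is central. It obtains the sums in (2) with $k_{a,b}$ replaced by $\hat k_{a,b}$, which equals $\hat k(z_a-z_b)$ inside its block and zero outside. Inside the block, $z_a-z_b\in[-L,L]^d$. Outside it, $\|z_a-z_b\|\ge\ell$. In both cases,

$$
|\hat k_{a,b}-k_{a,b}|\,(1+\|z_a-z_b\|)\le C\ell\rho .
$$

The agent reports

$$
V_a+\frac{\sum_b\hat k_{a,b}(V_b-V_a)}{\max\{1,\,4+\sum_b\hat k_{a,b}\}} .
$$

With the exact weights, this expression equals $\tilde\mu_a$. Put $Y=s+\max_b\|V_b-U_b\|$. Then $\mathbb EY^2\le CNs^2$ and $\|V_b-V_a\|\le2Y(1+\|z_a-z_b\|)$. The numerator has error at most $CN\ell\rho Y$, and the denominator has error at most $CN\ell\rho$. The exact numerator has norm at most $CNY$. The report is therefore within $CN^2\ell\rho Y$ of $\tilde\mu_a$, and this quantity has second moment at most $Cs^2/N$. ∎

## Appendix C - Proof of Theorem 3

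Rescale so that $\sigma=1$. Each agent modifies its epoch as follows, using $O(1)$ running sums.

- It splits the slots in $(t_j,t_{j+1}]$ into two halves. Its value is the average of the first half.
- It averages $\min\{(x-x')^2/2,\sqrt n\}$ over consecutive disjoint pairs of samples in the second half. It sets $\hat v$ to the minimum of this average and 1.
- It clips its $i$-th sample to $[-B-i^{1/4},B+i^{1/4}]$. Its key is the average of the first $n$ clipped samples, plus fresh Gaussian noise of variance $(q-\hat v)/n$.

The kernel now uses $s^2=q/n$. The $2N$ keys and values are still independent, and each value is unbiased with variance at most $Cs^2$. The next lemma is a Cramér-type local limit theorem, proved by the usual exponential tilting.

**Lemma 11.** *Let $\theta=\eta/10$ and $n\ge t_0/8$. The law of $(U_b-\mu_b)/s$ is within total variation distance $C/(B^2N^2n)$ of a density $f_b$ with $|f_b-\phi|\le\theta\phi$.*

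*Proof.* We drop the index $b$ and let $v\le1$ be the agent's variance. Put $L^2=4\ln(B^2N^2n)$. If the constant in $t_0$ is large enough, then $L^2n^{-1/4}$, $e^{-\eta L^2/2}$ and $e^{-L^2/4}$ are smaller than any prescribed constant, and

$$
2L(2B+n^{1/4})\le\sqrt n. \tag{11}
$$

*Step 1: the variance estimate.* There are at least $cn$ pairs. Each term lies in $[0,\sqrt n]$, has second moment at most $4\kappa$, and has mean within $4\kappa/\sqrt n$ of $v$. Bernstein's inequality gives

$$
\mathbb P(|\hat v-v|>n^{-1/4})\le2e^{-cn^{1/4}}\le2e^{-L^2/4}.
$$

From now on, condition on a value of $\hat v$ within $n^{-1/4}$ of $v$.

*Step 2: the moment generating function.* Let $y_i$ be the $i$-th clipped sample minus $\mu$. Clipping moves a sample toward $\mu$, and it acts only when the sample is more than $i^{1/4}$ away from $\mu$. Hence

$$
|\mathbb Ey_i|\le\kappa i^{-3/4},\quad|\mathbb Ey_i^2-v|\le\kappa i^{-1/2},\quad\mathbb E|y_i|^3\le\kappa^{3/4},\quad|y_i|\le2B+i^{1/4}.
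$$

Let $w$ be complex with $|w|\le2L$. By (11), $|wy_i|\le\sqrt n$ and $|w|\le n^{1/4}$. Taylor's formula gives $\mathbb Ee^{wy_i/\sqrt n}=1+\beta_i$, where

$$
\beta_i=\frac{w\,\mathbb Ey_i}{\sqrt n}+\frac{w^2\,\mathbb Ey_i^2}{2n}+O\Big(\frac{|w|^3}{n^{3/2}}\Big).
$$

It follows that $|\beta_i|\le1/2$, that $\sum_i\beta_i=vw^2/2+O(L^2n^{-1/4})$, and that $\sum_i|\beta_i|^2=O(L^2n^{-1/2})$.

Write $\sqrt n(U-\mu)=\chi+\sqrt\eta\,\zeta$, where $\zeta$ is an independent standard Gaussian. Here $\chi$ is $n^{-1/2}\sum_iy_i$ plus an independent Gaussian of variance $1-\hat v$. Taking logarithms in $\prod_i(1+\beta_i)$, we obtain

$$
\varphi(w):=\mathbb Ee^{w\chi}=\exp\big(w^2/2+O(L^2n^{-1/4})\big)\qquad(|w|\le2L). \tag{12}
$$

*Step 3: the density.* Let $f$ be the density of $\chi+\sqrt\eta\,\zeta$. Fix $|x|\le L$, and put $\alpha=x/q$ and $w=\alpha+i\omega$. Fourier inversion, applied to $e^{\alpha x}f(x)$ and $e^{\alpha x}\phi_q(x)$, gives

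$$
f(x)-\phi_q(x)=\frac1{2\pi}\int_{\mathbb R}\big(\varphi(w)-e^{w^2/2}\big)\,e^{\eta w^2/2-wx}\,d\omega .
$$

For $|\omega|\le L$, the bracket has modulus at most $CL^2n^{-1/4}e^{\alpha^2/2}$, by (12). For every $\omega$, its modulus is at most $\varphi(\alpha)+e^{\alpha^2/2}\le3e^{\alpha^2/2}$. Moreover,

$$
e^{\alpha^2/2}\,\big|e^{\eta w^2/2-wx}\big|=e^{-x^2/2q}\,e^{-\eta\omega^2/2}.
$$

Therefore, on $[-L,L]$,

$$
|f-\phi_q|\le C\big(L^2n^{-1/4}+e^{-\eta L^2/2}\big)\phi_q\le\tfrac\theta2\phi_q .
$$

*Step 4: the tails.* Chernoff's bound with parameters $\pm L/q$, together with (12), shows that $f$ has mass at most $4e^{-L^2/2q}\le4e^{-L^2/4}$ outside $[-L,L]$. The same bound holds for $\phi_q$. Replace $f$ by $\phi_q$ outside this interval and renormalize. The resulting density is within a factor $1\pm\theta$ of $\phi_q$ everywhere, and within total variation distance $Ce^{-L^2/4}$ of $f$.

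Finally, average over the accurate values of $\hat v$, add the failure probability from Step 1, and rescale by $\sqrt q$. ∎

*Proof of Theorem 3.* By Lemma 11, we can couple the keys with $(s,\theta)$-regular keys, independently across agents and independently of the values. The two sets of keys coincide except with probability $C/(B^2Nn)$. Both resulting outputs lie in $[-B,B]$, so they differ by at most $Cs/\sqrt N$ in $L^2$.

Apply Lemma 9 and Proposition 4 to the regular keys. With $t'=n/q^2$,

$$
\sqrt{R_a(t)}\le q^{1/4}\frac{\sqrt{1+\theta}}{1-\theta}\Big(\sqrt{R_a^*(t')}+\theta\sqrt{S_a(t')}\Big)+C\sqrt{P_a(t)} .
$$

Using $(x+y)^2\le(1+\theta)(x^2+y^2/\theta)$ twice gives

$$
R_a(t)\le q^{1/2}\frac{(1+\theta)^3}{(1-\theta)^2}\big(R_a^*(t')+\theta S_a(t')\big)+CP_a(t).
$$

For $\theta=\eta/10$, the fraction is at most $e^{0.6\eta}\le q$. The bound on the average follows from $\bar S=2\bar R^*$, the inequality $1+\eta/5\le\sqrt q$, and (1). ∎

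## Appendix D - Proof of Theorem 6

*Lower bound under resampling.* The samples of the other agents are independent of the mean and the samples of agent $a$. The best estimate is therefore $g_t$ applied to the local average of $a$, and its expected error is $\bar R^*(t)$.

*Lower bound under shifting.* The average of the first coordinates of the $tn_Q$ samples in cube $Q$ is sufficient for the sign of $Q$. It has standard deviation $\sigma/\sqrt{tn_Q}$, and the shift is $\eta\le1$ standard deviations. Every guess of the sign is therefore wrong with probability at least $\int_1^\infty\phi>1/7$.

An estimate for an agent $a$ in $Q$ yields a guess, namely the nearer of its two possible means. When that guess is wrong, the squared error is at least $\eta^2\sigma^2/(tn_Q)$. The expected error of $a$ is thus at least

$$
\frac{\eta^2\sigma^2}{7tn_Q}\ge\frac{\eta^2}7P_a(t),
$$

since $n_Q\le N_a(t)$. Averaging the left side over agents gives $\eta^2\sigma^2M(t)/(7Nt)$.

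*Upper bound.* Let $\mu'$ be either perturbed profile. In both cases the agents split into at most $M(t)$ groups of diameter at most $\sigma/\sqrt t$, so the bound (1) holds for $\mu'$ with the original $M(t)$. By Theorem 1, the average error on $\mu'$ is at most

$$
q^{1+d/2}\bar R^*_{\mu'}(t')+C\frac{\sigma^2M(t)}{Nt}. \tag{13}
$$

The quantity $\bar R^*_{\mu'}(t')$ is at most the average error of any fixed rule on $\mu'$. Under resampling, the rule $g_{t'}$ of the original profile gives $\mathbb E\bar R^*_{\mu'}(t')\le\bar R^*(t')$.

Under shifting, use the rule $g_{t'/q}$ of the original profile. In units of $\sigma/\sqrt{t'}$, each mean moves by a vector $v$ with $\|v\|\le\eta$. Completing the square gives

$$
\sup_y\frac{\phi(y-v)}{\phi_q(y)}=q^{d/2}e^{\|v\|^2/2\eta}\le q^{1+d/2}.
$$

The average squared shift is $\eta^2\sigma^2M(t)/(Nt)$. Using $(x+y)^2\le qx^2+(1+1/\eta)y^2$, we conclude that

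$$
\bar R^*_{\mu'}(t')\le q^{2+d/2}\bar R^*(t'/q)+C\frac{\sigma^2M(t)}{Nt}.
$$

Substituting either bound into (13), and using $t'\ge t/q^4$, proves the claim. ∎

## Appendix E - Proof of Corollary 7

Let $Y\sim\mathcal N(\mu_a,\sigma^2I_d/u)$, and let $\mathcal L_b=p_b^u(Y)/p_a^u(Y)$ be the likelihood ratio. Then $p_b^u(Y)\le\min\{1,\mathcal L_b\}\le\sqrt{\mathcal L_b}$, and $\mathbb E\sqrt{\mathcal L_b}=e^{-u\Delta_{a,b}^2/8\sigma^2}$. Writing $x_b=u\Delta_{a,b}^2/16\sigma^2$, we obtain

$$
R_a^*(u)\le S_a(u)\le\frac{16\sigma^2}u\sum_{b\notin\mathcal C_a}x_be^{-2x_b}.
$$

If $u\ge32\sigma^2\Delta_a^{-2}\ln N$, every $x_b$ in the sum is at least $2\ln N$. Each term is then at most $N^{-2}$, so $S_a(u)\le16\sigma^2/(uN)$. Since $N_a(t)\ge|\mathcal C_a|$, the first claim follows from Theorem 1 or 3 with $u=t'$.

The estimate changes only at the checkpoints, which grow geometrically. Markov's inequality and a union bound over epochs give

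$$
\mathbb P\big(\exists t\ge\tau_a:\|\hat\mu_a^t-\mu_a\|\ge\varepsilon\big)\le\frac{C\sigma^2}{\tau_a|\mathcal C_a|\varepsilon^2}.
$$

This is at most $\delta$ when the constant in $\tau_a$ is large enough. ∎
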